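# The Price of Matching the Gaussian Mechanism under Secure Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study private estimation of the mean of $n$ vectors in $\mathbb R^d$ when secure aggregation (SecAgg) reveals only the sum of the clients' messages. Let $k=n^2\varepsilon^2\ll d$. Chen, Choquette-Choo, Kairouz and Suresh showed that a linear sketch of $\tilde O(k)$ bits comes within a constant factor of the error of the central Gaussian mechanism. We ask what a factor $1+\eta$ costs, for $\eta$ as small as an inverse power of $k$.

Every sketch needs $\Omega(k/\eta)$ coordinates, whatever its noise and decoder. We give a nonlinear one-round protocol that uses $\tilde O(k/\sqrt\eta)$ bits. It runs rejection sampling inside the sum, with clients vetoing proposals that they never see. If the clients share a string hidden from the server, the cost falls to $\tilde O(k)$, which is optimal up to logarithms. Without such a string, we prove that $k/\sqrt\eta$ is the right order for a class of protocols containing ours, and that every protocol with a sparse, well-conditioned decoder needs $\Omega(k/\eta^{1/3})$ bits.

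## 1 Introduction

Federated learning with distributed differential privacy (DP) aims to replace a trusted curator by a secure sum (Bonawitz et al., 2017; Kairouz et al., 2021). For $n$ vectors in the unit ball, the curator would run the Gaussian mechanism. Its mean squared error (MSE) is $d/k$, where $k=n^2\varepsilon^2$.

Chen et al. (2022a) determined, up to logarithms, the number of bits needed to reach error $O(d/k)$ under SecAgg. Their clients project to $m$ random dimensions and then add noise. The resulting error is about
$$\underbrace{d/k}_{\text{privacy}}+\underbrace{d/m}_{\text{compression}},$$
so $m\approx k$ suffices. Their experiments, however, allow only a small loss relative to the uncompressed mechanism. For a relative loss of $\eta$ in MSE, the formula calls for $m\approx k/\eta$, while their lower bound stays at $\Omega(k)$.

*Must the two errors add under SecAgg, or can the compression error serve as the privacy noise?*

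They need not add. The table lists our bounds on the cost of error $(1+\eta)d/k$.

| Protocols | Cost | Reference |
|---|---|---|
| Linear sketch, any noise and decoder | $\Omega(k/\eta)$ coordinates | Theorem 5.2 |
| Our one-round protocol | $O(k\eta^{-1/2}\log^4n)$ bits | Theorem 5.3 |
| The same, with a shared secret | $O(k\log^4n)$ bits | Theorem 5.4 |
| No secret, proposal-based | $\Omega(k\eta^{-1/2})$ bits | Theorem 6.2(b) |
| No secret, sparse decoder | $\Omega(k\eta^{-1/3})$ bits | Theorem 6.2(a) |
| No secret, sparse decoder, two thirds may collude | $\Omega(k/\eta)$ bits | Theorem 6.2(c) |

In other words, with $b$ bits the relative excess error drops from $k/b$ to $\tilde O((k/b)^2)$.

The protocol adds no noise to the data. It selects public Gaussian vectors so that their law is tilted toward the mean, and it averages them. The tilt is a product over clients, so independent vetoes can produce it. The difficulty is to keep the rejected vectors from the server when the clients share no secret.

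**Organization.** Section 2 discusses earlier work. Sections 3 and 4 give the tools and the model. Section 5 presents the barrier for sketches and our protocol, and Section 6 the remaining lower bounds. Section 7 concludes. Proofs are in the appendices.

## 2 Related Work

**SecAgg and distributed DP.** The discrete Gaussian, Skellam and Poisson binomial mechanisms approach the Gaussian mechanism using $\Omega(d)$ bits (Kairouz et al., 2021; Agarwal et al., 2021; Chen et al., 2022b). Sketching removes the dependence on $d$ (Chen et al., 2022a), and Ullah et al. (2023) adapt the sketch size to the data. To our knowledge, $\tilde O(\min(k/\eta,d))$ was the best available worst-case cost. Hegazy et al. (2024) obtain exactly Gaussian error from a sum, but they trust the server to postprocess it and they transmit every coordinate. Nikolov and Tang (2023) prove near-optimality of Gaussian noise among unbiased estimators on general domains.

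**Compression by sampling.** Rejection sampling is a standard way to compress a channel whose input is held by one sender (Harsha et al., 2010). For private versions see Feldman and Talwar (2021) and Liu et al. (2024). As in Feldman and Talwar, we reveal only accepted samples. In our setting, however, nobody knows the input of the channel. Chen et al. (2023, 2024) use the randomness of coordinate sampling to amplify privacy, with a trusted server or a shuffler.

**Computing with a sum.** Encoding an OR by adding uniform group elements is a basic additive randomized encoding (Halevi et al., 2023), and Lemma 3.3 is its extension to subspaces. Bitansky et al. (2025) construct such encodings for all functions. This shows that a curator can be emulated, but it does not give our communication bounds. Our lower bound is in the spirit of the random access code arguments that Gavinsky et al. (2006) use for simultaneous messages without shared randomness.

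## 3 Preliminaries

Norms are Euclidean or operator norms, and information is measured in nats. We write $[u]_a$ for $u$ clipped to $[-a,a]$. The letters $c,C$ denote positive constants. The lemmas of this section are proved in Appendix C.

### 3.1 Differential privacy

Two datasets are *$t$-neighbors* if one is obtained from the other by replacing $t$ vectors with $0$. Let $P_x$ be the law of the server's view on dataset $x$, and let $D_\alpha$ denote Rényi divergence.

**Definition 3.1.** A protocol is *$\varepsilon$-private* if
$$\mathrm{KL}(P_x\|P_{x'})\le t^2\varepsilon^2/2\quad\text{for all $t$ and all $t$-neighbors }x,x'.\tag{1}$$
It is *$(\varepsilon,\alpha_0)$-private* if, in addition, $D_\alpha(P_x\|P_{x'})\le\alpha\varepsilon^2/2$ for all 1-neighbors and all $1<\alpha\le\alpha_0$.

The second condition is truncated concentrated DP (Bun et al., 2018). Chen et al. (2022a) obtain it for every $\alpha$, which implies (1) by group privacy (Bun and Steinke, 2016). Our lower bounds use only (1).

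**Lemma 3.2.** If $dP/dP'\le e^\beta$, then $D_\alpha(P\|P')\le\alpha e^{\alpha\beta}\,\mathrm{KL}(P\|P')$ for all $\alpha>1$.

### 3.2 Sums of subspaces

**Lemma 3.3.** Let $E_0,\dots,E_n$ be subspaces of $\mathbb F_2^{r+1}$. Independently for each $i$, draw a list of $r+1+L$ independent uniform elements of $E_i$. The sum of the lists consists of independent uniform elements of $E=E_0+\dots+E_n$. They span $E$ with probability at least $1-2^{-L}$.

### 3.3 Information about a random direction

**Lemma 3.4.** Let $U$ be uniform on the sphere of radius $\sqrt d$, and let $O$ be any random variable. Then
$$\mathbb E\big\|\mathbb E[U\mid O]\big\|^2\le2I(U;O).$$
If $\Pi$ is an orthogonal projection of rank at most $s$ determined by $O$, then $\mathbb E\|\Pi U\|^2\le4I(U;O)+2s$.

## 4 Problem Formulation

There are $n\ge3$ clients. Client $i$ holds $x_i\in\mathbb R^d$ with $\|x_i\|\le1$, and $\mu=\frac1n\sum_ix_i$. Everyone sees public randomness $W$, drawn independently of the data. Client $i$ computes a message $Z_i$ from $x_i$, $W$ and its own private coins. Messages lie in an abelian group of size $2^b$, and $b$ is the communication cost.

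The honest-but-curious server sees $(W,Y)$, where $Y=\sum_iZ_i$, and outputs $\hat\mu(W,Y)$. Any coins it uses are included in $W$. Privacy is required of the whole view $(W,Y)$.

A protocol has a *shared secret* if the clients also see a common random string that the server does not. Unless stated otherwise, there is no shared secret and no client colludes with the server.

**Definition 4.1.** A protocol is *$\eta$-accurate* if, for every dataset,
$$\|\mathbb E\hat\mu-\mu\|\le\eta\qquad\text{and}\qquad\mathbb E\|\hat\mu-\mu\|^2\le(1+\eta)\,d/k.$$

As in Chen et al. (2022a), a bound on the bias is needed to exclude $\hat\mu=0$.

## 5 Communication Cost of Matching the Gaussian Mechanism

**The benchmark.** The constant in $d/k$ is the right one to aim for. The second part of the next statement is the compression bound of Chen et al. (2022a), in the form we need.

**Proposition 5.1.** Consider an $\varepsilon$-private protocol, possibly with a shared secret. If it is unbiased, its worst-case MSE is at least $d/k-1$. If it is $\eta$-accurate with $k/d\le\eta\le1/2$, then $b\ge ck$.

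**The cost of sketches.** For sketches the two errors do add.

**Theorem 5.2.** Let $k/d\le\eta\le1/10$. Suppose that an $\varepsilon$-private, $\eta$-accurate protocol accesses each $x_i$ only through $Sx_i$, where $S=S(W)$ has $m$ rows. Then $m\ge ck/\eta$.

**Rejection sampling by vetoes.** Draw a proposal $v\sim N(0,I_d)$, and let client $i$ let it pass with probability $\exp(-(1-\sqrt\gamma\langle x_i,v\rangle)/n)$. It passes all clients with probability $e^{-1+\sqrt\gamma\langle\mu,v\rangle}$. Ignoring clipping, an accepted proposal therefore has law $N(\sqrt\gamma\mu,I_d)$. Releasing $k/\gamma$ of them is equivalent to running the Gaussian mechanism.

Rejected proposals also carry information, so we hide each proposal among $M=2^r$ public candidates. A *block* has independent public vectors $g_y\sim N(0,I_d)$ for $y\in\mathbb F_2^r\setminus\{0\}$. Its candidates are
$$v_\chi=\frac1{\sqrt{M-1}}\sum_{y\ne0}(-1)^{y\cdot\chi}g_y,\qquad\chi\in\mathbb F_2^r.$$
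They are standard Gaussian vectors with pairwise correlation $-1/(M-1)$. Client 1, in addition to its ordinary role, acts as the *proposer* and privately draws a uniform index $\chi$.

**Vetoing an unknown proposal.** The other clients do not know $\chi$. Instead they assert random parity equations $y\cdot\chi=a$, and a false equation counts as a veto. This use of parities resembles Hadamard response (Acharya et al., 2019).

Client $i$ sets $f_i(y)=[\sqrt{\gamma(M-1)}\langle x_i,g_y\rangle]_1$. Independently for each $y\neq0$ and $a\in\mathbb F_2$, it selects $(y,a)\in\mathbb F_2^{r+1}$ with probability
$$1-\exp\left(-\frac{1+(-1)^af_i(y)}{n(M-1)}\right).\tag{2}$$
Let $E_i$ be the span of its selections, and let $H_\chi=\{(y,y\cdot\chi):y\in\mathbb F_2^r\}$. We have $E_i\subseteq H_\chi$ exactly when no pair $(y,y\cdot\chi+1)$ is selected. Hence, for every $\chi$,
$$\Pr[E_i\subseteq H_\chi\mid W]=e^{-(1-\theta_i(\chi))/n},\qquad\theta_i(\chi)=\frac1{M-1}\sum_{y\ne0}(-1)^{y\cdot\chi}f_i(y).\tag{3}$$
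If no clipping occurs, then $\theta_i(\chi)=\sqrt\gamma\langle x_i,v_\chi\rangle$, as desired.

The proposer contributes the hyperplane $H_\chi$. The sum of all the subspaces is $H_\chi$ if nobody vetoes, and the whole space otherwise. By Lemma 3.3, SecAgg can reveal this sum of subspaces and nothing else.

We will see that rejections inflate the privacy cost by a factor $1+O(\gamma/M)$. Avoiding clipping requires $\gamma\lesssim1/M$. So we take $M\approx1/\gamma\approx\eta^{-1/2}$ and use about $k/\gamma$ blocks.

**Controlling the number of acceptances.** The acceptance rate is proportional to $z=e^{\gamma\|\mu\|^2/2}$. This leaks $\|\mu\|$, and it makes the number of samples depend on the data. Each effect would cost a factor $1+\Theta(\gamma)$, which is too much.

We therefore group blocks into *batches* of size $T$. The proposer hides the rate by discarding blocks at a privately chosen rate. Each batch is also encrypted, and its key is released with probability proportional to $1/z$. We obtain this reciprocal from a geometric series, as in the theory of Bernoulli factories (Nacu and Peres, 2005).

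Let $M$ be the least power of two with $M\ge\eta^{-1/2}$. For large absolute constants $C_0,C_1$, set
$$L=\lceil C_0\ln n\rceil,\qquad\gamma=\frac1{LM},\qquad T=\Big\lceil\frac{C_1}\eta\Big\rceil,\qquad q=\frac8{27}e^{-3+\gamma/2},$$
$$R=\Big\lfloor\frac{(1-\eta/4)k}{qT\gamma}\Big\rfloor,\qquad N=\Big\lceil\frac{(1-\eta/2)k}\gamma\Big\rceil.$$

> **Algorithm 1: Private mean estimation by vetoes**
>
> Run $R$ independent batches in parallel, in a single sum over $\mathbb F_2^b$. In each batch:
>
> 1. **Proposals.** The proposer privately draws $\zeta\sim N(0,\gamma)$. Independently for each of the $T$ blocks, it draws a uniform $\chi$. It sets $E_0=H_\chi$ with probability $e^{-2+[\zeta]_1}$, and $E_0=\mathbb F_2^{r+1}$ otherwise.
> 2. **Vetoes.** In each block, client $i$ draws $E_i$ by (2). Every subspace is encoded as in Lemma 3.3. The $T$ lists form the *payload*.
> 3. **Keys.** Publicly draw $J'$ with $\Pr[J'=j]=\frac19(\frac89)^j$ for $j\ge0$. There are $J=\min(J',L)$ *gates*, each with three registers. For each gate, the proposer draws two uniform keys as long as the payload and adds both to the payload. It writes the first key in registers 1 and 2 and the second in register 3, each followed by $L$ zeros.
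> 4. **Erasures.** Each gate has its own public $g\sim N(0,I_d)$. Let $\vartheta_i=[\sqrt\gamma\langle x_i,g\rangle]_{1/8}$. Independently, client $i$ leaves each of registers 1 and 2 alone with probability $(\frac34e^{\vartheta_i})^{1/n}$, and register 3 with probability $(\frac34e^{-\vartheta_i})^{1/n}$. Otherwise it *erases* the register by adding a uniform string.
>
> **Server.** Treat a register as intact if it ends in $L$ zeros. Decrypt each batch whose keys are all available. In such a batch, accept $v_\chi$ from a block if the block's list spans $H_\chi$. Output the sum of the first $N$ accepted vectors (all of them, if there are fewer), divided by $N\sqrt\gamma$.

**Theorem 5.3.** Let $\varepsilon\le n$ and $k^{-1/3}\le\eta\le1/2$. For every $d$, Algorithm 1 has the following properties:

- It is $(\varepsilon,\alpha_0)$-private with $\alpha_0=\Omega(\eta^2n/\log n)$.
- It is $\eta$-accurate, with bias at most $n^{-10}$. Its output is within total variation distance $n^{-10}$ of $N(\mu,\sigma^2I_d)$, where $\sigma^2=1/(N\gamma)\le(1+\eta)/k$.
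- It uses $b=O(k\eta^{-1/2}\log^4n)$ bits per client.

**With a shared secret.** If all clients know the proposals, the equations are unnecessary. Client $i$ sets $\theta_i(\chi)=[\sqrt\gamma\langle x_i,v_\chi\rangle]_1$. It takes $E_i=\{0\}$ with probability $e^{-(1-\theta_i(\chi))/n}$, and the whole space otherwise. Now we can use $\gamma=1/L$ and let $M$ be the least power of two with $M\ge1/\eta$.

**Theorem 5.4.** With these changes, the guarantees of Theorem 5.3 hold with $b=O(k\log^4n)$.

For $\eta\ge k/d$, Proposition 5.1 shows that this is optimal among all protocols, up to the logarithmic factor.

*Remark 5.5.* The standard conversion to approximate DP with parameter $\delta$ (Mironov, 2017) uses the order $\alpha=1+\sqrt{2\ln(1/\delta)}/\varepsilon$. This is at most $\alpha_0$ once $k\eta^4\ge C(\varepsilon^2+\ln(1/\delta))\log^2n$. In that range the conversion gives our protocol the same guarantee as it gives the Gaussian mechanism. We do not claim the Rényi bound at all orders, or for data chosen after $W$ is seen. The scheme of Chen et al. (2022a) has both properties, but Theorem 5.2 assumes neither.

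## 6 Lower Bounds without a Shared Secret

We now allow arbitrary encoders and groups, and restrict how the estimate is formed. Fix two disjoint sets $A_1,A_2$ of $\lfloor n/3\rfloor$ clients, and let $Y_j=\sum_{i\in A_j}Z_i$.

**Definition 6.1.** A decoder is *$(s,\kappa)$-sparse*, for $\kappa\ge1$, if $\hat\mu=Vw$, where:

- $V=V(W)$ has any finite number of columns, and $\|V\|\le1$;
- $w=w(W,Y)$ has at most $s$ nonzero entries, and $\mathbb E\|w\|^2\le\kappa d/k$ for every dataset.

The protocol is also *proposal-based* if there are numbers $\pi_\ell=\pi_\ell(W)$ with $\sum_\ell\pi_\ell\le s$ and $\Pr[w_\ell\ne0\mid W,Y_1,Y_2]\le\pi_\ell$ for every $\ell$.

The norm condition excludes heavy cancellation among the columns. The last condition holds when the support of $w$ is chosen among $s$ proposals drawn independently of the two sets' messages, given $W$.

An $\eta$-accurate estimate that lies in a public $m$-dimensional subspace satisfies the whole definition with $s=m$ and $\kappa=O(1)$, for $k/d\le\eta\le1$. So does Algorithm 1, with $s\le b$, when $d\ge Ck\log(n)/\eta$ and $1\notin A_1\cup A_2$ (Appendix A.4).

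**Theorem 6.2.** For each $\kappa$ there is $c_\kappa>0$ such that the following holds for $k/d\le\eta\le c_\kappa$. Consider an $\varepsilon$-private, $\eta$-accurate protocol with no shared secret and an $(s,\kappa)$-sparse decoder.

(a) We have $sb^2\ge c_\kappa k^3/\eta$.

(b) If the protocol is proposal-based, then $sb\ge c_\kappa k^2/\eta$.

(c) If each of the views $(W,Y_1)$ and $(W,Y_2)$ is $\lambda\varepsilon$-private, with $\lambda\ge1$, then $s\ge c_\kappa k/(\lambda^4\eta)$.

The table in Section 1 lists the case $s\le b$, with $\kappa$ and $\lambda$ constant. Part (b) shows that Algorithm 1 is optimal in its class, up to logarithms. Part (a) and Theorem 5.4 show that a shared secret saves a power of $1/\eta$ for sparse decoders.

The hypothesis of (c) says that $\varepsilon$ grows by at most a factor $\lambda$ when all clients outside $A_j$ collude with the server. Evenly distributed Gaussian noise has this property with $\lambda\le\sqrt5$. So, for sparse decoders, any substantial improvement on sketching must give it up.

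The proofs rest on one observation. Give the two sets independent random inputs. An almost optimal view must point to nearly the same estimate for each input, even after the other input is revealed. This requires the selected columns to be ones about which *both* partial sums are informative. Two independent short messages can arrange this only if a limited set of columns is favored in advance, and those columns then act as a sketch.

## 7 Conclusion

Linear sketches are optimal for reaching the order of the central error, but polynomially suboptimal for reaching its constant. A secure sum can perform rejection sampling on the mean, which reduces the cost from $k/\eta$ to $\tilde O(k/\sqrt\eta)$, and to $\tilde O(k)$ with a shared secret. These gains are asymptotic, and we have not optimized constants or logarithms.

Two questions remain open. For general sparse decoders, the exponent of $1/\eta$ lies between $1/3$ and $1/2$. For unrestricted protocols, we have no lower bound beyond $\Omega(k)$.

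## References

- Acharya, J., Sun, Z., and Zhang, H. Hadamard response: Estimating distributions privately, efficiently, and with little communication. AISTATS, 2019.
- Agarwal, N., Kairouz, P., and Liu, Z. The Skellam mechanism for differentially private federated learning. NeurIPS, 2021.
- Bitansky, N., Erabelli, S., Garg, R., and Ishai, Y. Shuffling is universal: Statistical additive randomized encodings for all functions. IACR ePrint 2025/1442, 2025.
- Bonawitz, K., et al. Practical secure aggregation for privacy-preserving machine learning. CCS, 2017.
- Bun, M. and Steinke, T. Concentrated differential privacy: Simplifications, extensions, and lower bounds. TCC, 2016.
- Bun, M., Dwork, C., Rothblum, G., and Steinke, T. Composable and versatile privacy via truncated CDP. STOC, 2018.
- Chen, W.-N., Choquette-Choo, C., Kairouz, P., and Suresh, A. T. The fundamental price of secure aggregation in differentially private federated learning. arXiv:2203.03761, 2022a.
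- Chen, W.-N., Özgür, A., and Kairouz, P. The Poisson binomial mechanism for secure and private federated learning. arXiv:2207.09916, 2022b.
- Chen, W.-N., Song, D., Özgür, A., and Kairouz, P. Privacy amplification via compression. arXiv:2304.01541, 2023.
- Chen, W.-N., Isik, B., Kairouz, P., No, A., Oh, S., and Xu, Z. Improved communication-privacy trade-offs in $L_2$ mean estimation under streaming differential privacy. arXiv:2405.02341, 2024.
- Feldman, V. and Talwar, K. Lossless compression of efficient private local randomizers. arXiv:2102.12099, 2021.
- Gavinsky, D., Kempe, J., Regev, O., and de Wolf, R. Bounded-error quantum state identification and exponential separations in communication complexity. STOC, 2006.
- Halevi, S., Ishai, Y., Kushilevitz, E., and Rabin, T. Additive randomized encodings and their applications. CRYPTO, 2023.
- Harsha, P., Jain, R., McAllester, D., and Radhakrishnan, J. The communication complexity of correlation. IEEE Transactions on Information Theory, 2010.
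- Hegazy, M., Leluc, R., Li, C. T., and Dieuleveut, A. Compression with exact error distribution for federated learning. AISTATS, 2024.
- Kairouz, P., Liu, Z., and Steinke, T. The distributed discrete Gaussian mechanism for federated learning with secure aggregation. ICML, 2021.
- Liu, Y., Chen, W.-N., Özgür, A., and Li, C. T. Universal exact compression of differentially private mechanisms. arXiv:2405.20782, 2024.
- Mironov, I. Rényi differential privacy. CSF, 2017.
- Nacu, Ş. and Peres, Y. Fast simulation of new coins from old. Annals of Applied Probability, 2005.
- Nikolov, A. and Tang, H. General Gaussian noise mechanisms and their optimality for unbiased mean estimation. arXiv:2301.13850, 2023.
- Ullah, E., Choquette-Choo, C., Kairouz, P., and Oh, S. Private federated learning with autotuned compression. arXiv:2307.10999, 2023.

## A Proof of Theorems 5.3 and 5.4

We treat both versions together. In each, $\gamma\le1/L$ and $\gamma/M\le\eta/L$. Also $|\theta_i(\chi)|\le1$, and $\theta_i=\vartheta_i=0$ when $x_i=0$.

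Call a quantity *negligible*, written $\mathrm{negl}$, if its absolute value is at most $(nL)^{O(1)}e^{-\Omega(L)}$, with constants independent of $C_0$ and $d$. Since $k\le n^4$, the parameters $R,T,M,N,1/\gamma$ are all $(nL)^{O(1)}$. We fix $C_1$ first, and then take $C_0$ large enough that every negligible quantity below is at most $n^{-20}$.

Every clipped variable is a centered Gaussian of variance at most $1/L$. So, for any fixed dataset, the probability that any clipping occurs is negligible.

### A.1 What the sum reveals

Write $\theta=\frac1n\sum_i\theta_i$ and $\vartheta=\frac1n\sum_i\vartheta_i$. The *outcome* of a block is $\chi$ if $E_0+\dots+E_n=H_\chi$, and $\bot$ if this sum is the whole space. By (3), given $(W,\zeta)$, the outcomes are independent with probabilities
$$p_\chi=\frac1M e^{-3+[\zeta]_1+\theta(\chi)},\qquad p_\bot=1-\sum_\chi p_\chi\ge1-e^{-1}.\tag{4}$$

The three registers of a gate escape erasure independently, with probabilities $\frac34e^\vartheta$, $\frac34e^\vartheta$ and $\frac34e^{-\vartheta}$. These lie in $[0.66,0.85]$. Both keys therefore survive with probability
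$$\Big(\frac32e^\vartheta-\frac9{16}e^{2\vartheta}\Big)\frac34e^{-\vartheta}=\frac98-\frac{27}{64}e^\vartheta.$$
Call a batch *open* if all its keys survive. We have $\mathbb Ee^\vartheta=z+\mathrm{negl}$, where $z=e^{\gamma\|\mu\|^2/2}$. The gates are independent, so
$$\Pr[\text{open}]=\sum_{j\ge0}\frac19\Big(\frac89\Big)^j\Big(\frac98-\frac{27}{64}z\Big)^j+\mathrm{negl}=\frac8{27z}+\mathrm{negl}.\tag{5}$$

Let $O$ record which registers of a batch are erased and, if the batch is open, its block outcomes. Given $(W,O)$, the law of the batch's sum does not depend on the data:

- Erased registers are uniform, and the other registers hold their uniform keys followed by zeros.
- If the batch is open, the decrypted payload has the law given by Lemma 3.3.
- Otherwise some key appears in no intact register. The payload is then uniform and independent of the registers.

It thus suffices to prove privacy for $(W,O)$. Conversely, the server misreads a given register or list with probability at most $2^{-L}$. So it recovers $O$ in all batches, except with negligible probability.

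A payload has $T(r+1)(r+1+L)=O(TL^2)$ bits, and we reserve $3L$ registers per batch. Hence $b=O(RTL^3)=O(kL^3/\gamma)$, which gives both communication bounds.

### A.2 Privacy analysis

Fix any datasets $x,x'$ with means $\mu,\mu'$, and let $\Delta=\|\mu-\mu'\|$. We claim that the laws of $(W,O)$ for one batch satisfy
$$\mathrm{KL}\le\Big(qT+\frac{CT\gamma}M+C\Big)\frac{\gamma\Delta^2}2+\mathrm{negl}.\tag{6}$$

Enlarge the view by a variable $\omega$, equal to $\zeta+\gamma\|\mu\|^2/2$ under $x$ and to $\zeta+\gamma\|\mu'\|^2/2$ under $x'$. The original laws are marginals of the enlarged ones, so the divergence can only increase. Apply the chain rule to $W$, then $\omega$, then the erasures, then the outcomes. The law of $W$ is the same under both datasets.

**Bounding the offset and the erasures.** The variable $\omega$ contributes
$$\frac{\gamma}{8}\big(\|\mu\|^2-\|\mu'\|^2\big)^2\le\frac{\gamma\Delta^2}2.$$
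Each register contributes at most $C\,\mathbb E(\vartheta-\vartheta')^2\le C\gamma\Delta^2+\mathrm{negl}$, and $\mathbb EJ\le8$.

**Bounding a block.** Let $p,p'$ be the two laws of its outcome given $(W,\omega)$. With $\psi(a,a')=a\ln(a/a')-a+a'\ge0$,
$$\mathrm{KL}(p\|p')=\sum_\chi\psi(p_\chi,p'_\chi)+\psi(p_\bot,p'_\bot).$$
By (4), this is always at most 4. At negligible cost we may therefore restrict to the event that $|\omega-\gamma\|\mu\|^2/2|\le1/2$ and neither dataset is clipped in this block. On that event, $e^{\omega-3}\le1$ and
$$p_\chi=\frac{e^{\omega-3}}M\mathcal E_\mu(v_\chi),\qquad p'_\chi=\frac{e^{\omega-3}}M\mathcal E_{\mu'}(v_\chi),\qquad\mathcal E_\mu(v):=e^{\sqrt\gamma\langle\mu,v\rangle-\gamma\|\mu\|^2/2}.$$
The expressions used below are nonnegative, so we may drop the restriction again when taking their expectations.

The function $\mathcal E_\mu$ is the density of $N(\sqrt\gamma\mu,I_d)$ with respect to $N(0,I_d)$. Hence $\mathbb E\,\psi(\mathcal E_\mu(v_\chi),\mathcal E_{\mu'}(v_\chi))=\gamma\Delta^2/2$. Since $\psi$ is homogeneous, the sum over $\chi$ contributes at most
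$$\mathbb E[e^{\omega-3}]\,\frac{\gamma\Delta^2}2=z\,e^{-3+\gamma/2}\,\frac{\gamma\Delta^2}2.\tag{7}$$

For the outcome $\bot$, put $\varphi=\mathcal E_\mu-\mathcal E_{\mu'}$. From $\psi(a,a')\le(a-a')^2/a'$ and (4),
$$\psi(p_\bot,p'_\bot)\le2\Big(\frac1M\sum_\chi\varphi(v_\chi)\Big)^2.$$
For standard Gaussian vectors $v,v'$ with correlation $\varrho$, we have $\mathbb E\,\mathcal E_\mu(v)\mathcal E_{\mu'}(v')=e^{\varrho\gamma\langle\mu,\mu'\rangle}$. Expanding the exponentials gives
$$\mathbb E\Big(\frac1M\sum_\chi\varphi(v_\chi)\Big)^2=\sum_{j\ge1}\frac{\gamma^j}{j!}\big\|\mu^{\otimes j}-\mu'^{\otimes j}\big\|^2\left[\frac1M+\frac{M-1}M\Big(\frac{-1}{M-1}\Big)^j\right].$$
The bracket is zero for $j=1$ and at most $2/M$ for $j\ge2$. Also $\|\mu^{\otimes j}-\mu'^{\otimes j}\|\le j\Delta$. So $\bot$ contributes at most $C\gamma^2\Delta^2/M$.

The $T$ blocks count only if the batch is open. This event is independent of $\omega$ and of the blocks' public vectors. Multiplying by (5) cancels the factor $z$ in (7), which proves (6).

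**Combining the batches.** We have $\gamma/M\le\eta/L$ and $1/T\le\eta/C_1$. For large $C_0,C_1$, the parenthesis in (6) is thus at most $(1+\eta/16)qT$. For $t$-neighbors, $\Delta\le t/n$. Summing over the $R$ batches bounds the total divergence by
$$\Big(1-\frac\eta4\Big)\Big(1+\frac\eta{16}\Big)\frac{t^2\varepsilon^2}2+\mathrm{negl}\le\Big(1-\frac\eta8\Big)\frac{t^2\varepsilon^2}2,\tag{8}$$
where we used $\eta\varepsilon^2\ge n^{-2}$. This proves (1).

For 1-neighbors, $\theta$ changes by at most $1/n$ and $\vartheta$ by at most $1/(8n)$. The derivative of $\ln(1-a)$ with respect to $\ln a$ has absolute value $a/(1-a)$. This is at most 1 for $a\le e^{-1}$, and at most 6 for $a\le0.85$. So, for fixed $(W,\zeta)$, the log-probability of each block outcome and each register state changes by at most $1/n$.

After averaging over $\zeta$, the likelihood ratio of $(W,O)$ in one batch is at most $e^\beta$, where $\beta=(T+3L)/n$. Rényi divergence adds over independent batches. By Lemma 3.2 and (8),
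$$D_\alpha(P_x\|P_{x'})\le\alpha e^{\alpha\beta}(1-\eta/8)\varepsilon^2/2.$$
This is at most $\alpha\varepsilon^2/2$ for $\alpha\le\alpha_0:=\eta/(8\beta)=\Omega(\eta^2n/\log n)$.

### A.3 Accuracy analysis

**The number of samples.** By (4) and (5), the number of accepted blocks released by a batch has mean $qT+\mathrm{negl}$. It lies in $[0,T]$. Since $\eta k/\gamma\ge L/\eta^2$, the expected total exceeds $N$ by at least
$$\frac{\eta k}{4\gamma}-T-2\ge\frac{\eta k}{8\gamma}.$$
Also $RT^2\le Tk/(q\gamma)$. By Hoeffding's inequality, the total is below $N$ with probability at most $\exp(-c\eta^3k/\gamma)\le e^{-cL}$.

**Their law.** Condition on the offsets $\zeta$, on all gate variables, and on which blocks have outcome $\bot$. By (4), the accepted vectors are independent. Their common law is proportional to the measure
$$B\mapsto\frac1M\sum_\chi\mathbb E\big[\mathbf 1\{v_\chi\in B\}\,e^{\theta(\chi)}\big].$$
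If $\theta(\chi)$ is replaced by $\sqrt\gamma\langle\mu,v_\chi\rangle$, this measure becomes $z\cdot N(\sqrt\gamma\mu,I_d)$. The replacement matters only on the clipping event, so by Cauchy–Schwarz its effect in total variation is negligible. Therefore $\hat\mu$ is within negligible total variation distance of $N(\mu,\sigma^2I_d)$, where
$$\sigma^2=\frac1{N\gamma}\le\frac{1+2\eta/3}k.$$

**Moments.** For a unit vector $u$, we always have $|\langle u,\hat\mu\rangle|\le\gamma^{-1/2}\max_v|\langle u,v\rangle|$, where $v$ ranges over all $RTM$ candidates. Hence $\mathbb E\langle u,\hat\mu\rangle^4\le3RTM/\gamma^2$. Couple $\hat\mu$ with the Gaussian so that they differ with negligible probability. Cauchy–Schwarz then gives
$$\mathbb E\langle u,\hat\mu-\mu\rangle=\mathrm{negl},\qquad\mathbb E\langle u,\hat\mu-\mu\rangle^2=\sigma^2+\mathrm{negl}\le(1+\eta)/k.$$
The first relation bounds the bias. Summing the second over an orthonormal basis bounds the MSE. ∎

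### A.4 The decoder is sparse

Let $V_0$ be the matrix of all candidates, and let $V=V_0/\|V_0\|$. The matrix $V_0$ is a standard Gaussian matrix times a block-diagonal matrix of squared norm $M/(M-1)\le2$. Hence $\mathbb E\|V_0\|^2\le C(d+RTM)$, and $RTM=O(kL/\eta)$. The coefficient vector has at most $N$ nonzero entries, and $\|w\|^2\le\sigma^2\|V_0\|^2$. So both versions have $\kappa=O(1)$ when $d\ge kL/\eta$.

Now take the version without a secret, and fix a block and an index $\chi$. Condition on $W$, the keys, and all contributions made in the ordinary client role. If the server decrypts the batch, the list it obtains is the proposer's list plus a fixed shift. Unless $E_0=H_\chi$, each entry lies in $H_\chi$ independently with probability $1/2$. So $v_\chi$ is accepted with probability at most $1/M+2^{-(r+1+L)}\le2/M$. The protocol is therefore proposal-based with $s=2RT$, and $N\le s\le b$.

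## B Proofs of the Lower Bounds

An $\eta$-accurate protocol with $k/d\le\eta\le1$ satisfies
$$\mathbb E\|\hat\mu\|^2\le(1+\eta)d/k+2\eta+1\le(1+4\eta)d/k.\tag{9}$$

### B.1 Proof of Proposition 5.1

Give every client $U/\sqrt d$, with $U$ as in Lemma 3.4, and let $I=I(U;W,Y)$. Comparing with the zero dataset in (1) gives $I\le k/2$. Also $I\le b\ln2$. By Lemma 3.4 and Cauchy–Schwarz,
$$\big(\mathbb E\langle\hat\mu,U\rangle\big)^2\le2I\cdot\mathbb E\|\hat\mu\|^2.$$
For an unbiased protocol the left side is $d$, and the average MSE is $\mathbb E\|\hat\mu\|^2-1\ge d/k-1$. For an $\eta$-accurate protocol the left side is at least $(1-\eta)^2d$, and (9) gives $b\ge ck$. ∎

### B.2 A consequence of near-optimality

Let $t=\lfloor n/3\rfloor\ge n/5$ and $K=t^2\varepsilon^2\in[k/25,k/9]$. Let $U_1,U_2$ be independent copies of $U$. Clients in $A_j$ hold $U_j/\sqrt d$, and the others hold 0. Define
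$$\Phi=\frac{nt\varepsilon^2}{\sqrt d}\,\hat\mu,\qquad h_1=\mathbb E[U_1\mid W,Y,U_2]-\Phi,\qquad h_2=\mathbb E[U_2\mid W,Y,U_1]-\Phi.$$

Replacing the inputs of $A_1$ by zero in (1) shows that $I(U_1;W,Y,U_2)\le K/2$, and symmetrically for $U_2$. By Lemma 3.4, (9) and the bias bound, respectively,
$$\mathbb E\|\Phi+h_j\|^2\le K,\qquad\mathbb E\|\Phi\|^2\le(1+4\eta)K,\qquad\mathbb E\langle\Phi,\Phi+h_j\rangle=\mathbb E\langle\Phi,U_j\rangle\ge(1-5\eta)K.\tag{10}$$
Expanding $\|(\Phi+h_j)-\Phi\|^2$ yields
$$\mathbb E\|h_j\|^2\le14\eta K.\tag{11}$$

### B.3 Proof of Theorem 5.2

Let $\Pi$ project onto the row space of $S$. Given $W$, replacing $U_2$ by $(2\Pi-I_d)U_2$ preserves both its law and its sketch. So $\mathbb E\langle\Phi,U_2\rangle=\mathbb E\langle\Phi,\Pi U_2\rangle$. By independence,
$$0=\mathbb E\langle U_1,\Pi U_2\rangle=\mathbb E\langle\Phi+h_1,\Pi U_2\rangle.$$
Since $\mathbb E\|\Pi U_2\|^2\le m$, (10) and (11) give $(1-5\eta)K\le\sqrt{14\eta Km}$. Thus $m\ge K/(56\eta)$. ∎

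### B.4 Proof of Theorem 6.2

Let $\mathcal S$ be the support of $w$, and define
$$a_j=V^\top\mathbb E[U_j\mid W,Y_j],\qquad\Lambda=\max\{K,\ 2I(U_1;W,Y_1),\ 2I(U_2;W,Y_2)\},\qquad\xi=\frac K{8\kappa}.$$
Lemma 3.4 gives $\mathbb E\|a_j\|^2\le\Lambda$. There is no shared secret, so $(U_1,Y_1)$, $(U_2,Y_2)$ and $Y-Y_1-Y_2$ are independent given $W$. In particular, $a_1$ and $a_2$ are independent and centered given $W$.

**Setting aside the favored columns.** We find a set $\mathcal H=\mathcal H(W)$ and a number $\rho\ge s$ such that
$$\mathbb E|\mathcal H|\le\rho,\qquad\mathbb E\sum_{\ell\in\mathcal S\setminus\mathcal H}|a_{1\ell}a_{2\ell}|\le\xi.\tag{12}$$

In general, take $\tau=\xi^2/(s\Lambda)$ and $\mathcal H=\{\ell:\mathbb E[a_{1\ell}^2\mid W]>\tau\}$. By Cauchy–Schwarz and independence, the second expectation in (12) is at most
$$\Big(s\,\mathbb E\sum_{\ell\notin\mathcal H}a_{1\ell}^2a_{2\ell}^2\Big)^{1/2}\le\sqrt{s\tau\Lambda}=\xi.$$
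So (12) holds with $\rho=\Lambda/\tau=s\Lambda^2/\xi^2$.

For a proposal-based protocol, take $\mathcal H=\{\ell:\pi_\ell>\xi/\Lambda\}$. Conditioning on $(W,Y_1,Y_2)$ bounds the same expectation by $(\xi/\Lambda)\,\mathbb E\|a_1\|\|a_2\|\le\xi$. So (12) holds with $\rho=s\Lambda/\xi$.

**A test matrix.** Let $D$ be the coordinate projection onto $\mathcal S\cup\mathcal H$, and let $Q=VDV^\top$. Then $Q$ is determined by $(W,Y)$, and $0\preceq Q\preceq I_d$. Conditioning first on $(W,Y,U_2)$ and then on $(W,Y,U_1)$ gives
$$\mathbb E[U_1^\top QU_2]=\mathbb E[\Phi^\top Q\Phi]+\mathbb E[\Phi^\top Qh_2]+\mathbb E[h_1^\top QU_2].\tag{13}$$

*The left side is small.* Given $(W,Y_1,Y_2,Y)$, the vectors $U_1,U_2$ are independent with means $\mathbb E[U_j\mid W,Y_j]$. The left side therefore equals $\mathbb E\sum_{\ell\in\mathcal S\cup\mathcal H}a_{1\ell}a_{2\ell}$. The sum over $\mathcal H$ has mean zero, so by (12) the left side is at most $\xi$.

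*The main term is large.* For small $\eta$, (10) and Cauchy–Schwarz give $K/2\le\mathbb E\|\Phi\|^2\le2K$. Write $\Phi=V\phi$, where $\phi=nt\varepsilon^2w/\sqrt d$. Then $D\phi=\phi$ and $\mathbb E\|\phi\|^2\le\kappa K$. Hence
$$K/2\le\mathbb E\langle\phi,DV^\top\Phi\rangle\le\sqrt{\kappa K\cdot\mathbb E[\Phi^\top Q\Phi]},$$
so $\mathbb E[\Phi^\top Q\Phi]\ge2\xi$.

*The remaining terms.* Split $Q$ into its parts on $\mathcal H$ and on $\mathcal S\setminus\mathcal H$. Both are positive semidefinite contractions. The first has rank at most $|\mathcal H|$ and is independent of $U_2$. The second has rank at most $s$, so Lemma 3.4 applies to the projection onto its range, with $I(U_2;W,Y)\le K/2$. Thus
$$\big(\mathbb E\|QU_2\|^2\big)^{1/2}\le\sqrt\rho+\sqrt{2K+2s}.$$

**Putting the bounds together.** By (11) and (13),
$$\frac K{8\kappa}\le\sqrt{14\eta K}\,\big(\sqrt{2K}+\sqrt\rho+\sqrt{2K+2s}\big).$$
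Since $\rho\ge s$, we get $\rho+K\ge cK/(\kappa^2\eta)$. For $\eta$ small in terms of $\kappa$, this gives $\rho\ge cK/(2\kappa^2\eta)$.

The two values of $\rho$ yield $s\Lambda^2\ge c_\kappa k^3/\eta$ in general, and $s\Lambda\ge c_\kappa k^2/\eta$ for proposal-based protocols. We have $I(U_j;W,Y_j)\le b\ln2$, and $K\le Cb$ by Proposition 5.1. So $\Lambda\le Cb$, which proves (a) and (b). Under the hypothesis of (c), $\Lambda\le\lambda^2K$, which proves (c). ∎

## C Proof of Lemmas

**Proof of Lemma 3.2.** The functions $u^\alpha-1-\alpha(u-1)$ and $u\ln u-u+1$ vanish at $u=1$, as do their derivatives. The ratio of their second derivatives is $\alpha(\alpha-1)u^{\alpha-1}$, which is at most $\alpha(\alpha-1)e^{\alpha\beta}$ on $(0,e^\beta]$. With $u=dP/dP'$, we get
$$\mathbb E_{P'}u^\alpha\le1+\alpha(\alpha-1)e^{\alpha\beta}\,\mathrm{KL}(P\|P').$$
Take logarithms and divide by $\alpha-1$. ∎

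**Proof of Lemma 3.3.** Addition is a surjective homomorphism from $\prod_iE_i$ to $E$, so it maps the uniform law to the uniform law. The space $E$ has fewer than $2^{r+1}$ hyperplanes. Each contains the whole list with probability $2^{-(r+1+L)}$. A union bound finishes the proof. ∎

**Proof of Lemma 3.4.** Let $g\sim N(0,I_d)$. The even moments of $\langle u,U\rangle$ are at most those of $\langle u,g\rangle$, so $\mathbb Ee^{\langle u,U\rangle}\le e^{\|u\|^2/2}$.

Let $I_o$ be the divergence of the law of $U$ given $O=o$ from its prior, so that $\mathbb EI_O=I(U;O)$. The Donsker–Varadhan inequality states that $\mathbb E[F(U)\mid O=o]\le I_o+\ln\mathbb Ee^{F(U)}$. Taking $F(U)=\langle u,U\rangle$ with $u=\mathbb E[U\mid O=o]$ gives $\|u\|^2\le2I_o$, and averaging proves the first claim.

For a fixed projection $\Pi$ of rank at most $s$, and $g$ independent of $U$,
$$\mathbb Ee^{\|\Pi U\|^2/4}=\mathbb Ee^{\langle\Pi g,U\rangle/\sqrt2}\le\mathbb Ee^{\|\Pi g\|^2/4}\le2^{s/2}.$$
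Taking $F(U)=\|\Pi(o)U\|^2/4$ and averaging proves the second claim. ∎
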